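# Optimal Dynamic Regret in Non-Stationary CMDPs without Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic *Constrained Markov Decision Processes* (CMDPs) with bandit feedback in which rewards, constraints and transitions all change over time. The learner competes with the best safe policy of each episode. Known algorithms require either Slater's condition or advance knowledge of how much the constraints move in each part of the horizon. We remove both requirements. Given a bound $B$ on the total variation, our algorithm attains $\widetilde{\mathcal O}(B^{1/3}T^{2/3}+\sqrt T)$ dynamic regret and *positive* constraint violation. Given a bound $S$ on the number of changes, it attains $\widetilde{\mathcal O}(\sqrt{(S+1)T})$. These rates are optimal even without constraints. We also prove that dropping Slater's condition has two costs. First, no algorithm can adapt to unknown $S$ or $B$. Second, if regret is not allowed to cancel across episodes, the minimax rates become $\widetilde\Theta(S^{1/3}T^{2/3})$ and $\widetilde\Theta(B^{1/4}T^{3/4})$. For this stronger metric, we determine the optimal rate for every value of the Slater parameter.

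## 1 Introduction

Constrained Markov Decision Processes (Altman, 1999) model reinforcement learning under safety or resource requirements. In applications such as bidding and network control, prices, demand and dynamics drift while the agent is learning. The natural goal is then small *dynamic regret*, measured against the best safe policy of each episode, together with small constraint violation.

Without constraints, this problem is well understood. The optimal regret is of order $\sqrt{(S+1)T}$ with $S$ changes, and $B^{1/3}T^{2/3}$ with total variation $B$ (Besbes et al., 2014; Mao et al., 2021). Neither quantity needs to be known (Auer et al., 2019; Wei and Luo, 2021).

Constraints add a difficulty: an arbitrarily small change in a cost can move the optimal value by a constant. *Slater's condition*, which asks for a policy that is safe with a margin $\rho>0$, excludes this. Wei et al. (2023) assume it. Ding and Lavaei (2023) assume either Slater's condition or knowledge of the *local* variation budgets of the constraints, and in the latter case their rate is $T^{3/4}$. The condition fails for equality constraints, and whenever a nonnegative cost must be kept at zero. To our knowledge, it has been open whether the unconstrained rates can be attained in such problems.

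For a *fixed* baseline and fixed transitions, Stradi et al. (2025) showed how to avoid Slater's condition. They replace Lagrange multipliers by a decision space that moves with weighted estimates of the constraints, and let the accumulated violation govern its movement. We build on this idea to settle the non-stationary problem. Appendix A discusses further related work.

### 1.1 Original Contributions

We give an algorithm that solves one concave program per episode, and we prove three results.

1. **Optimal rates without Slater's condition** (Corollary 4.4). Dynamic regret $R_T$ and positive violation $\mathcal V_T$ both match the unconstrained lower bounds. The metric $\mathcal V_T$ gives no credit for strictly safe episodes, so it dominates the usual violation $V_T$.
2. **Adaptation is impossible** (Theorem 4.5). An algorithm with $\widetilde{\mathcal O}(\sqrt T)$ violation on stationary instances has linear regret on an instance with polylogarithmically many changes. Hence the one piece of prior knowledge that we use is necessary.
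3. **Minimax rates for non-cancelling regret** (Corollary 4.8). For $S\ge1$, the optimal joint rate of positive regret and positive violation is $\min\{S^{1/3}T^{2/3},\sqrt{ST/\rho}\}$. At $\rho=0$, a single change raises it from $\sqrt T$ to $T^{2/3}$.

Up to logarithms, the rates are tight in $T$, $S$, $B$, $\rho$ and the number of actions. We do not claim that the polynomial dependence on the number of states and the episode length is tight.

**Table 1.** Dependence on $T$ in tabular CMDPs with a known, constant variation budget. Logarithms and factors depending on $\rho$ are omitted.

| | Additional requirement | $R_T$ | $V_T$ | $\mathcal V_T$ |
|---|---|---|---|---|
| Wei et al. (2023) | Slater's condition | $T^{4/5}$ | $0$ for large $T$ | ✗ |
| Ding and Lavaei (2023) | Slater's condition | $T^{2/3}$ | $T^{2/3}$ | ✗ |
| Ding and Lavaei (2023) | known local budgets | $T^{3/4}$ | $T^{3/4}$ | ✗ |
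| **Algorithm 1** | **none** | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

## 2 Preliminaries

### 2.1 Non-Stationary Constrained Markov Decision Processes

The finite state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and transitions lead from each layer to the next. The action set $A$ is finite, with $|A|\ge2$. We write $z=(x,a)$ for a state-action pair with $x\ne x_L$.

Episode $t\in[T]$ has a model $M_t=(r_t,g_{t,1},\dots,g_{t,m},P_t)$, with mean rewards $r_t(z)\in[0,1]$, mean costs $g_{t,i}(z)\in[-1,1]$ and transition function $P_t$. The sequence of models is arbitrary, unknown and fixed in advance.

> **Protocol 1: Learner-Environment Interaction**
>
> In episode $t$, the learner picks a policy $\pi_t$ and starts from $x_0$. For $k=0,\dots,L-1$:
> 1. It plays $a_k\sim\pi_t(\cdot|x_k)$.
> 2. It observes a reward in $[0,1]$ and $m$ costs in $[-1,1]$, with conditional means $r_t(x_k,a_k)$ and $g_{t,i}(x_k,a_k)$.
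> 3. It observes $x_{k+1}\sim P_t(\cdot|x_k,a_k)$.

The *occupancy measure* $q^{P,\pi}(z)$ is the probability that $\pi$ visits $z$ under $P$. We write $q(x)=\sum_aq(x,a)$ and $q_t=q^{P_t,\pi_t}$. The occupancy measures of $P$ form a polytope $\mathcal Q(P)$. Each $q\in\mathcal Q(P)$ has total mass $L$ and is induced by the policy $\pi^q(a|x)=q(x,a)/q(x)$, defined arbitrarily where $q(x)=0$.

The distance between two models is
$$d(M,M')=\max_z\max\Big\{|r(z)-r'(z)|,\ \max_i|g_i(z)-g_i'(z)|,\ \|P(\cdot|z)-P'(\cdot|z)\|_1\Big\}.$$
We let $S$ be an upper bound on the number of $t$ with $M_{t+1}\neq M_t$, and $B$ an upper bound on $\sum_{t<T}d(M_t,M_{t+1})$.

### 2.2 Baseline for the Non-Stationary Setting

The safe optimum of episode $t$ is
$$\mathrm{OPT}_t=\max\{r_t^\top q:\ q\in\mathcal Q(P_t),\ g_{t,i}^\top q\le0\ \ \forall i\}.$$
We assume only that each of these programs is feasible. The *Slater parameter*
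$$\rho=\min_t\max_{q\in\mathcal Q(P_t)}\min_i\,(-g_{t,i}^\top q)\in[0,L]$$
may be zero, and no policy needs to be safe in all episodes. With $[u]^+=\max\{u,0\}$, the *dynamic regret* and the *positive dynamic regret* are
$$R_T=\sum_{t=1}^T(\mathrm{OPT}_t-r_t^\top q_t),\qquad \mathcal R_T=\sum_{t=1}^T[\mathrm{OPT}_t-r_t^\top q_t]^+.$$

### 2.3 Constraint Violation

The *violation* and the *positive violation* are
$$V_T=\max_i\sum_{t=1}^Tg_{t,i}^\top q_t,\qquad \mathcal V_T=\sum_{t=1}^T\max_i\,[g_{t,i}^\top q_t]^+ .$$
Since $V_T\le\mathcal V_T$, we state upper bounds for $\mathcal V_T$ only.

## 3 Algorithm

Our algorithm is *Elastic Decision Space Search* (`EDS`). Its only tuning parameter is a base tolerance $\varepsilon\in(0,L]$. For a confidence level $\delta\in(0,1)$, let
$$\iota=\ln\frac{8T^3|X||A|(1+m+|X|)}{\delta},\qquad \gamma=\frac{\varepsilon}{16L|X||A|}.$$

> **Algorithm 1: Elastic Decision Space Search (`EDS`)**
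>
> Set $\omega_1=1/\varepsilon$. For $t=1,\dots,T$:
> 1. Compute the estimates $\widehat r_t,\widehat g_{t,i},\widehat P_t$ of Section 3.1.
> 2. With $\varphi$ and $\mathcal D_t$ as in Section 3.2, choose
> $$(\widehat q_t,\eta_t)\in\operatorname*{argmax}_{\eta\ge0,\ q\in\mathcal D_t(\eta)}\ \widehat r_t^\top q+(\varepsilon-\omega_t\eta^2)\varphi(q).$$
> 3. Play $\pi_t=\pi^{\widehat q_t}$ and observe the feedback.
> 4. Set $y_t=\eta_t^2\varphi(\widehat q_t)$ and $\omega_{t+1}=\omega_t\big(1+\frac{y_t}{8\varepsilon^2T}\big)$.

### 3.1 Weighted Estimation

Each pair $z$ produces several $[0,1]$-valued *signals*: its reward, each cost rescaled by $u\mapsto(1+u)/2$, and the indicator of each state in the next layer. Fix a signal observed $J\ge1$ times before episode $t$, and let $\mu_n$ be the mean of its last $n$ observations. Start from $\sigma=\sqrt{\mu_J}$. For $n=J-1,\dots,1$, update
$$\sigma\leftarrow(1-\beta)\sigma+\beta\sqrt{\mu_n},$$
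where $\beta\in[0,1]$ is the smallest weight that brings $\sigma$ within $\sqrt{\iota/n}$ of $\sqrt{\mu_n}$. If $J=0$, set $\sigma=0$. The estimate of the signal is $\sigma^2\in[0,1]$.

Undoing the rescaling gives $\widehat r_t$ and $\widehat g_{t,i}$. Normalizing the next-state estimates gives $\widehat P_t(\cdot|z)$, which is taken to be uniform if they all vanish. Recent observations thus receive extra weight only when they disagree with older ones by more than noise can explain.

### 3.2 Decision Space Definition

Define the concave potential
$$\varphi(q)=2+\frac1{2|X||A|}\sum_{z=(x,a)}\left[\ln\Big(1+\frac{q(x,a)}\gamma\Big)+\ln\Big(1+\frac{q(x)}\gamma\Big)\right].$$
The decision space with *stretch* $\eta\ge0$ is
$$\mathcal D_t(\eta)=\big\{q\in\mathcal Q(\widehat P_t):\ \widehat g_{t,i}^\top q\le(\varepsilon+\eta)\varphi(q)\ \ \forall i\big\}.$$
The gradient $b_t=\nabla\varphi(\widehat q_t)$ acts as an exploration bonus. It satisfies
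$$b_t(x,a)=\frac1{2|X||A|(\widehat q_t(x,a)+\gamma)}+\frac1{2|X|(\widehat q_t(x)+\gamma)},\qquad b_t^\top\widehat q_t\le1.\tag{1}$$
This bonus depends on current visitation probabilities. A count-based bonus could stay small because of observations that are no longer valid.

### 3.3 Optimization Update

The learner may stretch its decision space at price $\omega_t$, and every stretch raises later prices. Let $v_t(q)=\max_i[\widehat g_{t,i}^\top q-\varepsilon\varphi(q)]^+$. The best stretch for a given $q$ is $v_t(q)/\varphi(q)$, so Step 2 maximizes
$$F_t(q)=\widehat r_t^\top q+\varepsilon\varphi(q)-\omega_t\frac{v_t(q)^2}{\varphi(q)}\tag{2}$$
over $\mathcal Q(\widehat P_t)$. The function $F_t$ is concave. Indeed, $v_t$ is convex, $\varphi$ is concave, and $(v,p)\mapsto v^2/p$ is convex, nondecreasing in $v\ge0$ and nonincreasing in $p>0$.

**Remark 3.1** (Algorithmic comparison with Stradi et al., 2025). From that work we take the moving decision space, the shift of weight to recent samples when the data call for it, and the use of accumulated violation as feedback. Their regret analysis needs a comparator that stays in the decision space throughout. Here the optimum can leave it after any change. We therefore let the accumulated estimated violation control the *size* of the space. The reward gained by stretching then pays for the episodes in which the optimum is excluded.

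## 4 Theoretical Results

Let
$$D=4\cdot10^4L^4|X|^3|A|\,\iota^2,\qquad \zeta=\frac{\varepsilon}{128L^2|X|^2}.$$
An interval of episodes is *flat* if any two of its models are at distance at most $\zeta$. Let $N$ be the least number of flat intervals that partition $[T]$. Cutting at every change, or whenever the accumulated variation exceeds $\zeta$, gives
$$N\le1+\min\{S,\ B/\zeta\}.\tag{3}$$
All proofs are in Appendix B.

### 4.1 Dynamic Regret and Positive Violation

The first lemma says that the bonus covers the estimation error, apart from a remainder with bounded sum on each flat interval. Nothing is assumed about the models before the interval.

**Lemma 4.1.** *With probability at least $1-\delta$, the following holds for every flat interval $I$ and every policy $\pi$. There are numbers $\mathcal E_t(\pi)\ge0$ with $\sum_{t\in I}\mathcal E_t(\pi)\le D$ such that, for all $t\in I$, $s\ge\varepsilon$ and $f\in\{r,g_1,\dots,g_m\}$,*
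$$\big|\widehat f_t^\top q^{\widehat P_t,\pi}-f_t^\top q^{P_t,\pi}\big|\le s\,b_t^\top q^{\widehat P_t,\pi}+\frac\varepsilon4+\frac{\mathcal E_t(\pi)}s,\tag{4}$$
$$\big|\widehat f_t^\top\widehat q_t-f_t^\top q_t\big|\le\frac\varepsilon2+\frac{\mathcal E_t(\pi)}\varepsilon.\tag{5}$$

The second lemma compares $\widehat q_t$ with any other occupancy measure. Its last term is the gain from stretching.

**Lemma 4.2.** *Let $s_t=\varepsilon+\eta_t/2$. For every $q\in\mathcal Q(\widehat P_t)$,*
$$(\widehat r_t+\varepsilon b_t)^\top q-\widehat r_t^\top\widehat q_t\le\varepsilon+2\omega_t\eta_t\Big(\max_i(\widehat g_{t,i}-s_tb_t)^\top q-\varepsilon\Big)-\omega_ty_t.$$

Together they give our main result.

**Theorem 4.3.** *If $\varepsilon^2T\ge DN$, then with probability at least $1-\delta$ Algorithm 1 attains*
$$R_T\le8\varepsilon T\qquad\text{and}\qquad\mathcal V_T\le6\iota\varepsilon T.$$

The regret of episode $t$ contains a term $\omega_t(4\mathcal E_t-y_t)$. The price update makes the total gain $\sum_t\omega_ty_t$ grow faster in $\omega_{T+1}$ than the bound on the total loss $4\sum_t\omega_t\mathcal E_t$. A large price therefore forces negative regret. Since $R_T\ge-LT$, the price stays polynomial in $T$, and this limits the total stretch.

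**Corollary 4.4.** *With probability at least $1-\delta$, Algorithm 1 tuned with $S$ attains*
$$R_T,\ \mathcal V_T\le\widetilde{\mathcal O}\Big(L^2|X|^{3/2}\sqrt{|A|(S+1)T}\Big),$$
*and Algorithm 1 tuned with $B$ attains*
$$R_T,\ \mathcal V_T\le\widetilde{\mathcal O}\Big(L^2|X|^{5/3}(|A|B)^{1/3}T^{2/3}+L^2|X|^{3/2}\sqrt{|A|T}\Big).$$

These rates match known lower bounds for unconstrained bandits. The expected regret is $\Omega((|A|B)^{1/3}T^{2/3})$ for $1/|A|\le B\le T/|A|$ (Besbes et al., 2014). It is $\Omega(\sqrt{|A|(S+1)T})$ for $|A|(S+1)\le T$, by concatenating $S+1$ instances of Auer et al. (2002). In those instances the best mean is a known constant. Defining the cost as that constant minus the reward transfers both lower bounds to the violation.

### 4.2 Necessity of a Variation Budget

Corollary 4.4 uses $S$ or $B$ to choose $\varepsilon$. In contrast with the unconstrained case, this cannot be avoided. A *bandit instance* has $L=m=1$.

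**Theorem 4.5.** *Let $0<V\le T/16$. Suppose an algorithm has $\mathbb E[V_T]\le V$ on every feasible stationary two-armed bandit instance. Then it has $\mathbb E[R_T]\ge T/4$ on a feasible two-armed instance with $\mathcal O(V^4/T^2)$ changes and total variation $\mathcal O(\min\{V,\,V^5/T^3\})$.*

A slightly unsafe action cannot be distinguished from one that is exactly safe half of the time. Taking $V=\widetilde{\mathcal O}(\sqrt T)$ shows that no algorithm attains Corollary 4.4 for all $S$, or all $B$, simultaneously. The theorem also rules out sublinear regret and violation for all sublinear $B$ simultaneously.

### 4.3 Positive Regret

Theorem 4.3 offsets bad episodes with good ones. For stationary CMDPs this is unnecessary: $\mathcal R_T,\mathcal V_T=\widetilde{\mathcal O}(\sqrt T)$ is attainable with $\rho=0$ (Efroni et al., 2020). The next two theorems show what happens once the model can change.

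**Theorem 4.6.** *With probability at least $1-\delta$, Algorithm 1 attains*
$$\mathcal R_T\le2\varepsilon T+\frac{12LDN}{\varepsilon(\varepsilon+\rho)}.$$

**Theorem 4.7.** *There is an absolute constant $c>0$ with the following property. Let $S\ge1$, $\rho\in[0,1]$ and $\varepsilon\in(0,1/80]$. For every algorithm there is a bandit instance with $|A|$ arms, Slater parameter at least $\rho$, at most $S$ changes and total variation at most $20\varepsilon S$, on which*
$$\mathbb E[\mathcal V_T]>\varepsilon T\qquad\text{or}\qquad\mathbb E[\mathcal R_T]\ge c\,\frac{\min\{\varepsilon T,\ |A|S/\varepsilon\}}{\varepsilon+\rho}.$$

The upper bound interpolates between the optimal policy and the most feasible one, as in the adversarial analysis of Stradi et al. (2025). The lower bound hides short windows in which a rewarding action becomes safe.

**Corollary 4.8.** *Consider instances with Slater parameter at least $\rho\in[0,1]$. Up to logarithms and polynomial factors in $L$ and $|X|$, the minimax value of $\max\{\mathbb E[\mathcal R_T],\mathbb E[\mathcal V_T]\}$ is*
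$$\min\Big\{T,\ (|A|S)^{1/3}T^{2/3},\ \sqrt{|A|ST/\rho}\Big\}\qquad\text{with at most }S\ge1\text{ changes},$$
$$\min\Big\{T,\ (|A|B)^{1/4}T^{3/4},\ (|A|B/\rho)^{1/3}T^{2/3}\Big\}\qquad\text{with variation at most }B\ge1.$$

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS, 2024.
- O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
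- Y. Ding and J. Lavaei. Provably efficient primal-dual reinforcement learning for CMDPs with non-stationary objectives and constraints. AAAI, 2023.
- Y. Efroni, S. Mannor and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. Math. Methods Statist., 1997.
- O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
- S. Liu, J. Jiang and X. Li. Non-stationary bandits with knapsacks. NeurIPS, 2022.
- W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi and T. Başar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML, 2021.
- D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
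- T. Si Salem. Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867, 2026.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi and N. Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372, 2024.
- F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- H. Wei, A. Ghosh, N. Shroff, L. Ying and X. Zhou. Provably efficient model-free algorithms for non-stationary CMDPs. AISTATS, 2023.
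- K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026a.
- K. Yu, H. Wei and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026b.

## A Additional Related Works

### A.1 Non-Stationary Learning with Constraints

The closest results are those in Table 1. The bounds of Ding and Lavaei (2023) also depend on the variation of the optimal policies, which can be large even when $B$ is small. In the single-state case, Liu et al. (2022) treat knapsack constraints, where a null action supplies strict feasibility, and Si Salem (2026) assumes Slater's condition. Stradi et al. (2024, 2026) measure non-stationarity by the total deviation from one fixed model. That quantity can be linear in $T$ after a single change.

### A.2 Learning without Slater's Condition

The weighted-estimator approach of Stradi et al. (2025) originates in the bandit algorithm of Bernasconi et al. (2024). Yu et al. (2026a,b) obtain Slater-free guarantees against fixed comparators by regularizing the dual variable. Sinha and Vaze (2024) use a penalty that grows exponentially with the violation, and cap it through the trivial lower bound on regret. We use the same device to cap $\omega_t$.

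### A.3 Estimation and Exploration

Our estimator is a variant of Lepski's method, in the intersecting-intervals form of Goldenshluger and Nemirovski (1997). Logarithmic barriers that turn squared estimation error into regret are due to Abe and Long (1999) and Foster and Rakhlin (2020). Levy et al. (2023) apply them to occupancy measures, and Sarkar and Sinha (2026) use this form of exploration in constrained contextual bandits. Here the barrier also enters the constraints, with a weight chosen jointly with the policy.

## B Omitted Proofs and Lemmas of Section 4

Sections B.1–B.4 take place on the event of Lemma C.1, which has probability at least $1-\delta$.

### B.1 Results on the Estimators

Fix a flat interval $I$ and $t\in I$. Let $n_t(z)$ be the number of visits to $z$ in the episodes of $I$ before $t$, or $1$ if there are none. Define
$$e_t(z)=12L\sqrt{\frac{|X|\iota}{n_t(z)}},\qquad \kappa_t=\sum_zq_t(z)e_t(z)^2,\qquad w=2L|X|\zeta=\frac{\varepsilon}{64L|X|}.$$

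**Lemma B.1.** *For every $z$ and $f\in\{r,g_1,\dots,g_m\}$,*
$$|\widehat f_t(z)-f_t(z)|+(L-1)\|\widehat P_t(\cdot|z)-P_t(\cdot|z)\|_1\le\min\{2L,e_t(z)\}+w.\tag{6}$$
*Moreover, for every state $x\neq x_L$,*
$$\widehat q_t(x)\le3\Big(q_t(x)+\frac{\kappa_t}{2L}+w\Big).\tag{7}$$

*Proof.* Write $n=n_t(z)$. Consider a signal of $z$, with mean $p_\tau$ in episode $\tau$, and let $K=[\min_{\tau\in I}\sqrt{p_\tau},\ \max_{\tau\in I}\sqrt{p_\tau}]$. We claim that the final $\sigma$ is within $2\sqrt{\iota/n}$ of $K$.

This is trivial if $z$ has not yet been visited in $I$. Otherwise, by Lemma C.1(i), the interval $\sqrt{\mu_j}\pm\sqrt{\iota/j}$ meets $K$ for each $j\le n$. The claim therefore holds right after window $n$ is processed. Each later step projects $\sigma$ onto an interval that meets $K$. The new value lies between the old value and a point of $K$, so its distance to $K$ does not increase. This proves the claim.

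By flatness, $|\sigma-\sqrt p|\le2\sqrt{\iota/n}$ for some $p\in[0,1]$ with $|p-p_t|\le\zeta$ (with $\zeta/2$ in place of $\zeta$ for a rescaled cost). Since $|\sigma^2-p|\le2|\sigma-\sqrt p|$, we obtain $|\widehat f_t(z)-f_t(z)|\le8\sqrt{\iota/n}+\zeta$.

For the next-state signals, collect these values into vectors $\sigma$ and $p$. Then $\|p-P_t(\cdot|z)\|_1\le|X|\zeta\le1/2$. Hence $\widetilde p=p/\|p\|_1$ satisfies $\|\widetilde p-P_t(\cdot|z)\|_1\le2|X|\zeta$. The inequality $\big\|\frac u{\|u\|}-\frac v{\|v\|}\big\|\le\frac{2\|u-v\|}{\|v\|}$ gives
$$H^2:=\Big\|\sqrt{\widehat P_t(\cdot|z)}-\sqrt{\widetilde p}\Big\|_2^2\le8\|\sigma-\sqrt p\|_2^2\le\frac{32|X|\iota}n.$$
The first inequality also holds for $\sigma=0$, since then its right side is at least $4$. By Cauchy–Schwarz,
$$\|\widehat P_t(\cdot|z)-P_t(\cdot|z)\|_1\le2H+2|X|\zeta\le12\sqrt{|X|\iota/n}+2|X|\zeta.$$
Thus the left side of (6) is at most $e_t(z)+w$. It is also at most $2L$, which proves (6).

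For $u,v\ge0$ we have $u\le(1+\frac1L)v+(1+L)(\sqrt u-\sqrt v)^2$. Applying this to the coordinates of $\widehat P_t(\cdot|z)$ and $\widetilde p$ yields
$$\sum_{x'}\Big[\widehat P_t(x'|z)-\big(1+\tfrac1L\big)P_t(x'|z)\Big]^+\le2LH^2+2|X|\zeta\le\frac{e_t(z)^2}{2L}+\frac wL.$$
Lemma C.3 now gives (7). ∎

**Proof of Lemma 4.1.** Set
$$\mathcal E_t(\pi)=4|X||A|\sum_{z=(x,a)}\pi(a|x)\,q_t(z)e_t(z)^2+64L^2|X|\kappa_t.$$
By Lemma C.1(ii), $\sum_{t\in I}q_t(z)e_t(z)^2\le576L^2|X|\iota^2$ for each $z$. Therefore
$$\sum_{t\in I}\mathcal E_t(\pi)\le(4+64L^2)|X|^2|A|\cdot576L^2|X|\iota^2\le D.$$

We next show that, for every $z=(x,a)$ and $s\ge\varepsilon$,
$$\min\{2L,e_t(z)\}\le s\,b_t(z)+\frac{4|X||A|q_t(z)e_t(z)^2+64L|X|\kappa_t}s.\tag{8}$$
If $sb_t(z)\ge2L$ or $\kappa_t\ge s/(32|X|)$, the right side is at least $2L$. Assume that neither holds. By (1),
$$\widehat q_t(x)+\gamma>\frac s{4L|X|},\qquad \widehat q_t(z)+\gamma>\frac s{4L|X||A|}\ge4\gamma.$$
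The first inequality gives $\widehat q_t(x)>\frac{3s}{16L|X|}$. Also $3(\frac{\kappa_t}{2L}+w)\le\frac{3s}{32L|X|}$, so (7) implies $\widehat q_t(x)\le6q_t(x)$. Both measures are induced by $\pi_t$, hence $\widehat q_t(z)\le6q_t(z)$.

The second inequality then gives $\widehat q_t(z)+\gamma\le\frac43\widehat q_t(z)\le8q_t(z)$. By (1), $1/b_t(z)\le16|X||A|q_t(z)$. Inequality (8) follows from
$$e_t(z)\le sb_t(z)+\frac{e_t(z)^2}{4sb_t(z)}.$$

To prove (4), apply Lemma C.2 with weights $q^{\widehat P_t,\pi}$, followed by (6) and (8). These weights sum to $L$ and satisfy $q^{\widehat P_t,\pi}(x,a)\le\pi(a|x)$, and we have $Lw\le\varepsilon/4$.

To prove (5), apply Lemma C.2 to $\pi_t$ with weights $q_t$. By (6) and $e_t(z)\le\frac\varepsilon{4L}+\frac{Le_t(z)^2}\varepsilon$, the error is at most $\varepsilon/2+L\kappa_t/\varepsilon\le\varepsilon/2+\mathcal E_t(\pi)/\varepsilon$. ∎

### B.2 Results on the Optimization Update

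**Proof of Lemma 4.2.** Drop the index $t$ and write $\varphi=\varphi(\widehat q)$, so that $\eta=v(\widehat q)/\varphi$. The one-sided derivative of (2) at $\widehat q$ in direction $q-\widehat q$ is nonpositive.

If $\eta=0$, the quadratic penalty has derivative zero. Then $(\widehat r+\varepsilon b)^\top(q-\widehat q)\le0$, and the claim follows from $b^\top\widehat q\le1$.

If $\eta>0$, the directional derivative of $v$ equals $(\widehat g_i-\varepsilon b)^\top(q-\widehat q)$ for some $i$ with $\widehat g_i^\top\widehat q=(\varepsilon+\eta)\varphi$. Thus
$$(\widehat r+\varepsilon b)^\top(q-\widehat q)\le\omega\big(2\eta(\widehat g_i-\varepsilon b)-\eta^2b\big)^\top(q-\widehat q)=2\omega\eta\,(\widehat g_i-sb)^\top(q-\widehat q).$$
Since $\varphi\ge2$ and $b^\top\widehat q\le1$,
$$(\widehat g_i-sb)^\top\widehat q\ge(\varepsilon+\eta)\varphi-\varepsilon-\frac\eta2\ge\varepsilon+\frac{\eta\varphi}2.$$
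Substituting this bound, and using $b^\top\widehat q\le1$ and $y=\eta^2\varphi$, proves the claim. ∎

### B.3 Regret and Violation Bounds

Fix a partition of $[T]$ into $N$ flat intervals. For each interval $I$, take an episode of $I$ with the largest safe optimum, and let $\pi^*$ be an optimal safe policy of that episode. By Lemma C.2, the expected reward and costs of any fixed policy vary by at most $L^2\zeta\le\varepsilon/4$ over $I$. Hence, for all $t\in I$ and all $i$,
$$r_t^\top q^{P_t,\pi^*}\ge\mathrm{OPT}_t-\frac\varepsilon4,\qquad g_{t,i}^\top q^{P_t,\pi^*}\le\frac\varepsilon4.$$
Write $q_t^*=q^{\widehat P_t,\pi^*}$ and $\mathcal E_t=\mathcal E_t(\pi^*)$. Then $\sum_{t=1}^T\mathcal E_t\le DN$. By (4), for every $s\ge\varepsilon$,
$$(\widehat r_t+\varepsilon b_t)^\top q_t^*\ge\mathrm{OPT}_t-\frac\varepsilon2-\frac{\mathcal E_t}\varepsilon,\qquad(\widehat g_{t,i}-sb_t)^\top q_t^*\le\frac\varepsilon2+\frac{\mathcal E_t}s.\tag{9}$$

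**Proof of Theorem 4.3.** Apply Lemma 4.2 to $q_t^*$. Using (9), (5) and $\eta_t/s_t\le2$, we obtain
$$\mathrm{OPT}_t-r_t^\top q_t\le2\varepsilon+\frac{2\mathcal E_t}\varepsilon+\omega_t(4\mathcal E_t-y_t).$$
The price update gives $\sum_t\omega_ty_t=8\varepsilon^2T(\omega_{T+1}-\omega_1)$. Prices are nondecreasing and $\sum_t\mathcal E_t\le\varepsilon^2T$, so $\sum_t4\omega_t\mathcal E_t\le4\varepsilon^2T\omega_{T+1}$. Summing over $t$, with $\omega_1=1/\varepsilon$, gives
$$R_T\le12\varepsilon T-4\varepsilon^2T\,\omega_{T+1}\le8\varepsilon T.\tag{10}$$

We turn to the violation. From $\varepsilon^2T\ge D$ we get $L/\varepsilon\le\sqrt T$ and $1/\gamma\le\sqrt{|A|T}$. In particular, $\varphi\le2+\ln(1+1/\gamma)\le\iota$. Combining (10) with $R_T\ge-LT$ yields
$$\prod_{t=1}^T\Big(1+\frac{y_t}{8\varepsilon^2T}\Big)=\varepsilon\,\omega_{T+1}\le3+\frac L{4\varepsilon}\le\exp(\iota).$$
We have $y_t=v_t(\widehat q_t)^2/\varphi(\widehat q_t)\le L^2\le8\varepsilon^2T$, and $\ln(1+u)\ge u/2$ on $[0,1]$. Hence $\sum_ty_t\le16\iota\varepsilon^2T$.

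Since $\widehat q_t\in\mathcal D_t(\eta_t)$, every $i$ satisfies $\widehat g_{t,i}^\top\widehat q_t\le\varepsilon\iota+\sqrt{\iota y_t}$. By (5) and Cauchy–Schwarz,
$$\mathcal V_T\le\sum_t\Big(\varepsilon\iota+\sqrt{\iota y_t}+\frac\varepsilon2+\frac{\mathcal E_t}\varepsilon\Big)\le\iota\varepsilon T+4\iota\varepsilon T+\frac32\varepsilon T\le6\iota\varepsilon T.\qquad∎$$

**Proof of Corollary 4.4.** Choose, respectively,
$$\varepsilon=\sqrt{\frac{D(S+1)}T}\qquad\text{or}\qquad\varepsilon=\max\left\{\sqrt{\frac{2D}T},\ \Big(\frac{256L^2|X|^2DB}T\Big)^{1/3}\right\}.$$
If $\varepsilon>L$, the bounds hold for any sequence of policies, because both metrics are at most $LT$. Otherwise (3) gives $\varepsilon^2T\ge DN$, and Theorem 4.3 applies. ∎

### B.4 Positive Regret Bound

**Proof of Theorem 4.6.** Keep the notation of Section B.3. For each interval $I$, let $\pi^\diamond$ be safe with margin $\rho$ in the first episode of $I$. For $t\in I$, set
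$$q_t^\diamond=q^{\widehat P_t,\pi^\diamond},\qquad u_t=\frac{\mathcal E_t(\pi^*)+\mathcal E_t(\pi^\diamond)}\varepsilon,\qquad\theta_t=\frac{u_t}{\rho+\varepsilon/2}.$$
As in (9), $(\widehat g_{t,i}-\varepsilon b_t)^\top q_t^\diamond\le-\rho+\varepsilon/2+u_t$. We claim that
$$[\mathrm{OPT}_t-r_t^\top q_t]^+\le2\varepsilon+2u_t+L\theta_t.\tag{11}$$
This is trivial if $\theta_t>1$. Otherwise $q=(1-\theta_t)q_t^*+\theta_tq_t^\diamond$ belongs to $\mathcal Q(\widehat P_t)$, and
$$(\widehat g_{t,i}-s_tb_t)^\top q\le(\widehat g_{t,i}-\varepsilon b_t)^\top q\le\frac\varepsilon2+u_t-\theta_t\rho=\frac{(1+\theta_t)\varepsilon}2\le\varepsilon.$$
Lemma 4.2 thus gives $\widehat r_t^\top\widehat q_t\ge(\widehat r_t+\varepsilon b_t)^\top q-\varepsilon$. The vector $\widehat r_t+\varepsilon b_t$ is nonnegative, so (9) implies
$$(\widehat r_t+\varepsilon b_t)^\top q\ge\mathrm{OPT}_t-L\theta_t-\frac\varepsilon2-u_t.$$
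Applying (5) proves (11).

Since $\varepsilon+\rho\le2L$, the right side of (11) is at most $2\varepsilon+6Lu_t/(\varepsilon+\rho)$. Summing, with $\sum_tu_t\le2DN/\varepsilon$, completes the proof. ∎

### B.5 Lower Bounds

In both constructions rewards are deterministic. One *safe* arm has reward $0$ and a deterministic cost. Every other arm is *risky*: it has reward $1$ and independent costs in $\{-1,1\}$.

**Proof of Theorem 4.5.** Let $\Gamma=8V/T\le1/2$, and give the safe arm cost $0$. In the stationary instance, the risky arm has mean cost $\Gamma$. By assumption, it is played at most $V/\Gamma=T/8$ times in expectation.

Let $h=\max\{1,\lfloor1/(20T\Gamma^4)\rfloor\}$, and split $[T]$ into $\lceil T/h\rceil$ segments of lengths $h_j\le h$. Build a random instance by giving the risky arm mean cost $0$ or $2\Gamma$ on each segment, uniformly and independently. Then $\mathbb E\sum_t\mathrm{OPT}_t=T/2$.

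Draw the risky arm's $T$ costs in advance. Let $Q_0$ be their law in the stationary instance, and $Q_1$ their law averaged over the random instance. If $h=1$, then $Q_1=Q_0$. Otherwise let $\alpha=\Gamma^2/(1-\Gamma^2)\le4\Gamma^2/3$. Expanding the squared likelihood ratio on each segment gives
$$1+\chi^2(Q_1\|Q_0)=\prod_j\frac{(1+\alpha)^{h_j}+(1-\alpha)^{h_j}}2\le\prod_j\cosh(\alpha h_j)\le\exp\Big(\frac{\alpha^2hT}2\Big)\le\exp\Big(\frac1{20}\Big).$$
The total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le1/8$.

Under $Q_1$, the risky arm is thus played at most $T/4$ times in expectation, and the expected regret is at least $T/4$. Some realization of the instance attains this bound. It has at most $T/h\le\min\{T,40T^2\Gamma^4\}$ changes, each of size $2\Gamma$. ∎

**Proof of Theorem 4.7.** Let $k=|A|-1$ and $\Gamma=20\varepsilon\le1/4$. In the *default* model, the safe arm has cost $-\rho$ and all $k$ risky arms have mean cost $\Gamma$.

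Call an episode *cautious* if $\pi_t$ gives the safe arm probability greater than $\frac\Gamma{2(\Gamma+\rho)}$. An episode that is not cautious has violation at least $\Gamma/2$ in the default model. A cautious episode has regret at least $\frac\Gamma{2(\Gamma+\rho)}$ whenever some risky arm has mean cost $0$.

Let $h=\min\{T,\lfloor k/(8\Gamma^2)\rfloor\}$ and $n=\min\{\lceil S/2\rceil,\lfloor T/h\rfloor\}$. Form $n$ consecutive blocks, each consisting of $\lfloor T/(nh)\rfloor$ windows of length $h$. They cover at least $T/2$ episodes. We fix the models block by block, so later choices do not affect earlier expectations. Given the earlier blocks, consider running the algorithm with the default model on the current block.

*Case 1: at most half of the block is cautious in expectation.* Keep the default model. The expected positive violation of the block is at least $\Gamma/4$ times its length.

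*Case 2: otherwise.* Some window has at least $h/2$ cautious episodes in expectation. Some risky arm is played there at most $h/k$ times in expectation. Set its mean cost to $0$ during this window. By the chain rule, the KL divergence from the default law to the modified law of the history, up to the end of the window, is at most $(h/k)\Gamma^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The modified window therefore has at least $h/4$ cautious episodes in expectation, and contributes at least $\frac{h\Gamma}{8(\Gamma+\rho)}$ to $\mathbb E[\mathcal R_T]$.

If the last block is in Case 2, keep its modified model until episode $T$. Use the default model in all remaining episodes. The instance has at most $2n-1\le S$ changes, each of size at most $\Gamma$.

If at least half of the blocks are in Case 1, then $\mathbb E[\mathcal V_T]\ge\Gamma T/16>\varepsilon T$. Otherwise $\mathbb E[\mathcal R_T]\ge\frac{nh\Gamma}{16(\Gamma+\rho)}$. The theorem follows from $nh\ge\min\{T/2,\ Sk/(32\Gamma^2)\}$. ∎

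### B.6 Minimax Rates

**Proof of Corollary 4.8.** For the upper bounds, take $\delta=1/(2T)$. Suppose $\varepsilon\le L$ and $\varepsilon^2(\varepsilon+\rho)T\ge2LDN$. Then $\varepsilon^2T\ge DN$, and Theorems 4.3 and 4.6 give $\mathcal R_T\le8\varepsilon T$ and $\mathcal V_T\le6\iota\varepsilon T$ on the event of Lemma C.1. Its complement adds at most $L$ to the expectations. By (3), the condition holds for
$$\varepsilon=\min\{(W/T)^{1/3},\ (W/(\rho T))^{1/2}\},\qquad W=2LD(S+1),$$
and, when $B\ge1$, for
$$\varepsilon=\min\{(W/T)^{1/4},\ (W/(\rho T))^{1/3}\},\qquad W=512L^3|X|^2DB.$$
If this $\varepsilon$ exceeds $L$, the trivial bound $LT$ suffices.

For the lower bound in terms of $S$, apply Theorem 4.7 with
$$\varepsilon=\tfrac1{80}\min\{1,\ (|A|S/T)^{1/3},\ (|A|S/(\rho T))^{1/2}\}.$$
For the lower bound in terms of $B$, apply it with
$$\varepsilon=\tfrac1{80}\min\{1,\ (|A|B/T)^{1/4},\ (|A|B/(\rho T))^{1/3}\},\qquad S=\Big\lfloor \frac B{20\varepsilon}\Big\rfloor\ge\frac B{40\varepsilon}.$$
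In both cases $\varepsilon+\rho\le2$ and $\varepsilon^2(\varepsilon+\rho)T\le|A|S$. Either alternative of Theorem 4.7 therefore gives a lower bound of order $\varepsilon T$. ∎

## C Technical Lemmas

**Lemma C.1.** *With probability at least $1-\delta$, the following hold for every interval $[t_1,t_2]\subseteq[T]$ and every pair $z$.*

*(i) Suppose $z$ is visited $n\ge1$ times in the interval. For any signal of $z$, let $\mu$ be the mean of those observations, and let $p_-$ and $p_+$ be its smallest and largest true means over the interval. Then*
$$\sqrt{p_-}-\sqrt{\iota/n}\le\sqrt\mu\le\sqrt{p_+}+\sqrt{\iota/n}.$$

*(ii) Let $n_t(z)$ be the larger of $1$ and the number of visits to $z$ in episodes $t_1,\dots,t-1$. Then $\sum_{t=t_1}^{t_2}q_t(z)/n_t(z)\le4\iota$.*

*Proof.* For (i), fix the interval, the signal and $n$. Take the first $n$ observations in the interval, padded with independent Bernoulli$(p_-)$ variables if there are fewer. Each such variable $Y\in[0,1]$ has a conditional mean $p\in[p_-,p_+]$, and the conditional expectation of $\exp(\lambda Y)$ is at most $\exp(p(\exp(\lambda)-1))$. Chernoff's method gives
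$$\mathbb P(\mu\ge u)\le\exp\big(-n(u\ln(u/p_+)-u+p_+)\big)\le\exp\big(-n(\sqrt u-\sqrt{p_+})^2\big)\qquad\text{for }u\ge p_+.$$
The same bound with $p_-$ holds for $\mathbb P(\mu\le u)$ when $u\le p_-$. Each instance of (i) thus fails with probability at most $2\exp(-\iota)$.

For (ii), let $Y_t=\mathbb I\{z\text{ is visited in episode }t\}/n_t(z)\in[0,1]$. Its conditional mean is $q_t(z)/n_t(z)$, and $\sum_tY_t\le2+\ln T\le\iota$. Since $\exp(-u)\le1-u/2$ on $[0,1]$, the process $\exp\sum_t\big(\frac{q_t(z)}{2n_t(z)}-Y_t\big)$ is a supermartingale. By Markov's inequality, each instance of (ii) fails with probability at most $\exp(-\iota)$.

There are at most $T^3|X||A|(1+m+|X|)$ instances of each statement. A union bound finishes the proof. ∎

**Lemma C.2** (Simulation lemma). *Let $f,f'$ take values in $[-1,1]$, and let $q$ be either $q^{P,\pi}$ or $q^{P',\pi}$. Then*
$$\big|f^\top q^{P,\pi}-f'^\top q^{P',\pi}\big|\le\sum_zq(z)\Big(|f(z)-f'(z)|+(L-1)\|P(\cdot|z)-P'(\cdot|z)\|_1\Big).$$

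*Proof.* Let $U$ be the value function of $\pi$ under $(f',P')$. Telescoping $U$ along a trajectory of $(P,\pi)$ shows that the difference equals
$$\sum_zq^{P,\pi}(z)\Big(f(z)-f'(z)+\big(P(\cdot|z)-P'(\cdot|z)\big)^\top U\Big).$$
Outside the first layer, $|U|\le L-1$. Exchanging the two models gives the other choice of $q$. ∎

**Lemma C.3.** *Let $\xi(z)=\sum_{x'}[P'(x'|z)-(1+\frac1L)P(x'|z)]^+$. For every policy $\pi$ and state $x\ne x_L$,*
$$q^{P',\pi}(x)\le3\big(q^{P,\pi}(x)+\xi^\top q^{P,\pi}\big).$$

*Proof.* Let $U(u)\in[0,1]$ be the probability of reaching $x$ from state $u$ under $(P',\pi)$. If $u$ lies in an earlier layer than $x$, then
$$U(u)\le\sum_a\pi(a|u)\Big(\big(1+\tfrac1L\big)P(\cdot|u,a)^\top U+\xi(u,a)\Big).$$
Unroll this inequality from $x_0$ to the layer of $x$, and use $(1+1/L)^L\le3$. ∎
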